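\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[intlimits]{amsmath}

\begin{document}

\begin{center}
{\bf OPTIMAL ACCURACY FOR ILL-POSED OPTIMIZATION PROBLEMS AT AND NEAR THE CRITICAL NORM OF THE SOURCE ELEMENT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

We find, up to constant factors, the best worst-case accuracy with which a minimizer of a nonconvex functional on a Hilbert space of dimension at least two can be recovered from data with error level $\delta\leq1$. The second derivative of the functional is globally Lipschitz with constant $L$ and has a given bound at the solution. The source element $w$ satisfies $L\|w\|\leq t$, where $1/2\leq t\leq 2$. Known error estimates require $t<1$. For $t=1$ the optimal error turns out to be of order $\delta^{1/3}$ if the gradient is given with error $\delta$, and of order $\delta^{2/5}$ if the second derivative is given with this error as well. For $t>1$ a further error of order $t-1$ is unavoidable. The upper and lower bounds match uniformly in $t$ and $\delta$. For the first kind of data they are attained by the iteratively regularized gradient method with an a priori stopping rule. For the second kind, at $t=1$, no parameter choice makes the Tikhonov method optimal in order. The proofs rest on a strengthened Taylor inequality, obtained by means of quasiconformal mappings, and on a functional for which this inequality is sharp in order.

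\medskip

\section{Problem statement}

Let $H$ be a real Hilbert space with $\dim H\geq 2$, and let $x^*$ be a solution of the problem
$$
J(x)\to\min\limits_{x\in H}. \eqno{(1)}
$$
The functional $J$ need not be convex. It is twice continuously Fr\'echet differentiable, and
$$
\|J''(x)-J''(y)\|\leq L\|x-y\|,\quad x,y\in H. \eqno{(2)}
$$
We write $\|\cdot\|$ for the norms of vectors, operators, and multilinear forms, and $E$ for the identity operator. The solution is related to a given point $\xi\in H$ by the source condition
$$
x^*-\xi=J''(x^*)w,\quad w\in H. \eqno{(3)}
$$
Instead of $J$ we know a differentiable functional $J_\delta$ such that
$$
\|J_\delta'(x)-J'(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(4)}
$$
We also consider more accurate data, for which $J_\delta$ is twice continuously differentiable and, besides (4),
$$
\|J_\delta''(x)-J''(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(5)}
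$$
The Tikhonov method approximates $x^*$ by minimizing
$$
T_\alpha^\delta(x)=J_\delta(x)+\alpha\|x-\xi\|^2. \eqno{(6)}
$$
The iteratively regularized gradient method has the form
$$
x_{n+1}=x_n-\mu_n\bigl(J_\delta'(x_n)+2\alpha_n(x_n-\xi)\bigr),\quad n\in\mathbb N. \eqno{(7)}
$$

M.\,M.~Kokurin [1] studied (7) with the parameters
$$
\alpha_n=\alpha_0(n+k)^{-\nu},\quad \mu_n=\mu\alpha_n. \eqno{(8)}
$$
For $x_1$ close to $x^*$, he obtained the error $O(\alpha_n)$ for exact data and $O(\sqrt\delta)$ for perturbed data in two settings. Theorem 4.1 of [1] assumes (4), (5), $\nu<2/5$, and $L\|w\|<t_0\approx0.316$. Theorem 5.1 of [1] assumes (4), $\nu<1/2$, and $L\|w\|<1/4$. This pair of theorems raises two questions. How does the attainable accuracy deteriorate when the restriction on $L\|w\|$ is relaxed? Is (5) only a requirement of one of the proofs, or does it make the problem easier?

We recall the other relevant results. Power estimates for the Tikhonov method in problem (1) were proved by M.\,Yu.~Kokurin [2]. They were improved in [3] to $O(\sqrt\delta)$ under the assumption $L\|w\|<1$. For operator equations, this assumption goes back to Engl, Kunisch, and Neubauer [4], and the counterpart of (7) was analysed by Bakushinskii [5]. We know of no earlier error estimate for (1) with $L\|w\|\geq1$ that does not use convexity or another structural assumption.

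To answer both questions for all methods at once, fix $L,\Lambda>0$ and $\xi$. Let $\mathcal M(t)$ be the class of pairs $(J,x^*)$ in which $x^*$ is a global minimizer of $J$, conditions (2) and (3) hold, and
$$
\|J''(x^*)\|\leq\Lambda,\quad L\|w\|\leq t. \eqno{(9)}
$$
A method is an arbitrary mapping $\mathcal A:\,J_\delta\mapsto\mathcal A(J_\delta)\in H$, which may depend on $L,\Lambda,\xi,t,\delta$. Put
$$
\mathcal E_1(t,\delta)=\inf\limits_{\mathcal A}\,\sup\|\mathcal A(J_\delta)-x^*\|,
$$
where the supremum is over all $(J,x^*)\in\mathcal M(t)$ and all $J_\delta$ satisfying (4). Define $\mathcal E_2(t,\delta)$ in the same way, with both (4) and (5) imposed. With $a_+=\max\{a,0\}$, let
\begin{equation*}
\begin{split}
R_1(t,\delta)&=(t-1)_++\min\Bigl\{\delta^{1/3},\,\frac{\delta^{1/2}}{(1-t)_+^{1/2}}\Bigr\},\\
R_2(t,\delta)&=(t-1)_++\min\Bigl\{\delta^{2/5},\,\frac{\delta^{1/2}}{(1-t)_+^{1/4}}\Bigr\},
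\end{split}\tag{10}
\end{equation*}
where the fractions equal $+\infty$ for $t\geq1$. Our main result, Theorem 6.1, is the two-sided estimate
$$
cR_i(t,\delta)\leq\mathcal E_i(t,\delta)\leq CR_i(t,\delta),\quad i=1,2,\quad \tfrac12\leq t\leq2,\quad 0<\delta\leq1, \eqno{(11)}
$$
with $c,C>0$ depending only on $L$ and $\Lambda$. For fixed $t$ and small $\delta$ it gives the following orders of the optimal error.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
data & $1/2\leq t<1$ & $t=1$ & $1<t\leq2$\\ \hline
(4) & $(1-t)^{-1/2}\sqrt\delta$ & $\delta^{1/3}$ & $t-1$\\
(4) and (5) & $(1-t)^{-1/4}\sqrt\delta$ & $\delta^{2/5}$ & $t-1$
\end{tabular}
\end{center}

Thus the problem can still be solved at a power rate when $t=1$, and this is the only value of $t$ in the range at which (5) changes the exponent. The argument of [1, 3] for the Tikhonov method divides by $1-L\|w\|$ and gives nothing there. What replaces this factor is a strict improvement of Taylor's inequality, which comes from the minimality of $x^*$.

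This inequality is proved in Section 2. In Section 3 we show that method (7), (8), started at $\xi$ with $\nu=1/3$, has error $O(R_1)$. Section 4 gives a selection rule with error $O(R_2)$. In Section 5 we construct an extremal functional, and in Section 6 we perturb it to obtain the lower bounds. Section 7 shows that at $t=1$ the Tikhonov method cannot reach the order $\delta^{2/5}$, and that the estimate $O(\alpha_n)$ fails in general for $\nu>1/3$.

For $a>0$, the substitution $\widetilde J(x)=J(\xi+ax)/(La^3)$ replaces $L,\Lambda,w$ by $1,\Lambda/(La),Lw$. It preserves $t$, divides distances by $a$, and replaces $\alpha_n,\mu_n$ in (7) by $\alpha_n/(La)$, $La\mu_n$. The error level changes by at most a factor depending on $L$ and $a$, and hence so does $R_i$. We may therefore take $L=1$ and give $\Lambda$ any convenient value. In Sections 2--4 we take $L=\Lambda=1$. In the proofs, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute unless stated otherwise.

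\section{A strengthened Taylor inequality at a minimizer}

{\bf Theorem 2.1.} There is an absolute constant $c_1>0$ with the following property. Let $J$ satisfy (2) with $L=1$, and let $x^*$ be a global minimizer with $\|J''(x^*)\|\leq1$. Let $e,u\in H$ be unit vectors, $\vartheta=1-(e,u)^2$, and $d>0$. Then
$$
\bigl((J''(x^*+de)-J''(x^*))e,u\bigr)\leq d\bigl(1-c_1\vartheta\min\{d,1\}\bigr), \eqno{(12)}
$$
$$
\bigl(J'(x^*+de)-dJ''(x^*)e,u\bigr)\leq \frac{d^2}{2}\bigl(1-c_1\vartheta\min\{d,1\}\bigr). \eqno{(13)}
$$

\medskip

For $\vartheta=0$ these are the usual consequences of (2), so let $\vartheta>0$. Identify the plane spanned by $e$ and $u$ with $\mathbb C$, rotating the coordinates so that $e^2u=1$. Put
$$
P(z)=\tfrac16\operatorname{Re}z^3,\qquad v_k=\exp(2\pi ik/3),\quad k=0,1,2.
$$
Then $P'''[z_1,z_2,z_3]=\operatorname{Re}(z_1z_2z_3)$, so that $P'''[e,e,u]=1$. We abbreviate $T[v,v,v]$ to $T[v^3]$.

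For a function $f\in C^2(\mathbb C,\mathbb R)$ with $1$-Lipschitz second derivative, define
$$
\varphi=P-f,\qquad \Phi(r)=\sum_{k=0}^2\bigl(\varphi(rv_k)-\varphi(-rv_k)\bigr). \eqno{(14)}
$$
We prove two lemmas about $\Phi$. Their conclusions are preserved under locally uniform convergence of $f$ together with its first two derivatives. By mollification, we may assume in both proofs that $f\in C^\infty$ and $\|f'''\|\leq1$. Then
$$
m_k(z):=\varphi'''(z)[v_k^3]=1-f'''(z)[v_k^3]\geq0,\quad z\in\mathbb C.
$$

\medskip

{\bf Lemma 2.1.} The function $\Phi(r)/r^4$ is nonincreasing for $r>0$.

{\bf Proof.} Let $(j,k,l)$ be a permutation of $(0,1,2)$. Since $v_0+v_1+v_2=0$, the path $rv_l+\tau v_k$, $0\leq\tau\leq r$, joins $rv_l$ to $-rv_j$. The derivative of $\varphi$ along this path is convex in $\tau$, because $m_k\geq0$. The trapezoidal rule therefore overestimates its integral:
$$
\varphi(-rv_j)-\varphi(rv_l)\leq\frac r2\bigl(\varphi'(rv_l)+\varphi'(-rv_j),v_k\bigr).
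$$
Sum over the six permutations, that is, over the sides of a regular hexagon. Since $\sum_{k\neq l}v_k=-v_l$, the result is $-2\Phi(r)\leq-\frac r2\Phi'(r)$. Hence $r\Phi'\leq4\Phi$. {\bf Lemma proved.}

\medskip

The second lemma uses the circular distortion theorem for quasiconformal mappings [6, Chap.~II], [7, Chap.~3], in the following special case. There is an absolute constant $C_*$ such that every diffeomorphism $G$ of $\mathbb C$ onto itself with $G(0)=0$ and $|G_{\bar z}|\leq\frac23|G_z|$ satisfies
$$
\max\limits_{|z|=d}|G(z)|\leq C_*\min\limits_{|z|=d}|G(z)|,\quad d>0. \eqno{(15)}
$$

\medskip

{\bf Lemma 2.2.} Let $\mathcal D=d-\bigl((f''(de)-f''(0))e,u\bigr)$. Then $\vartheta\Phi(d)\leq135\,C_*d^2\mathcal D$.

{\bf Proof. Stage 1.} We first bound $\mathcal D$ from below in terms of the functions $m_k$. Let $h=2\varphi_{zz}$, $a=h_z$, $b=h_{\bar z}$, and $m=\operatorname{Re}a$, where the subscripts denote Wirtinger derivatives. For unit $v,v'\in\mathbb C$,
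$$
\varphi'''[v,v,v']=\operatorname{Re}\bigl(av^2v'+b(v^2\overline{v'}+2v')\bigr). \eqno{(16)}
$$
In particular, $m_k=m+3\operatorname{Re}(bv_k)$, so $m_0+m_1+m_2=3m$. One of the numbers $\operatorname{Re}(bv_k)$ is at most $-|b|/2$. Since all $m_k\geq0$, we get
$$
|h_{\bar z}|\leq\tfrac23\operatorname{Re}h_z. \eqno{(17)}
$$

Put $\zeta=e^4+2\bar e^{\,2}$ and $\lambda_k=\frac13+\frac29\operatorname{Re}(\zeta\bar v_k)$. Then $\sum\lambda_k=1$ and $3\sum\lambda_kv_k=\zeta$. As $u=\bar e^{\,2}$, formula (16) gives
$$
\varphi'''[e,e,u]=m+\operatorname{Re}(b\zeta)=\sum_k\lambda_km_k.
$$
This is a variant of M.~Riesz's interpolation formula for trigonometric polynomials. With $\omega=e^2v_k$ we have
$$
9\lambda_k=|1+\omega+\omega^2|^2\geq\tfrac14|1-\omega^3|^2=(\operatorname{Im}e^3)^2=\vartheta,
$$
because $(e,u)=\operatorname{Re}e^3$. Consequently,
$$
\mathcal D=\int_0^d\varphi'''(\tau e)[e,e,u]\,d\tau\geq\frac\vartheta3I(e),\quad\text{where}\quad I(v)=\int_0^dm(\tau v)\,d\tau. \eqno{(18)}
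$$

{\bf Stage 2.} We now compare the integrals $I(v)$ along different rays. Inequality (17) is known as the reduced distortion inequality. It is preserved when a purely imaginary multiple of $z$ is added to $h$, a standard device in the study of such mappings [8, 9]. For $\varepsilon>0$ let
$$
G(z)=h(z)-h(0)+(\varepsilon-i\lambda)z,
$$
with $\lambda\in\mathbb R$ chosen so that $\bar eG(de)$ is real. For every unit $v$, (17) yields
$$
\varepsilon+\tfrac13m\leq\operatorname{Re}(\bar v\,\partial_vG)=\varepsilon+m+\operatorname{Re}(b\bar v^2)\leq\varepsilon+\tfrac53m. \eqno{(19)}
$$
Hence $|G(z_1)-G(z_2)|\geq\varepsilon|z_1-z_2|$, so $G$ is injective and has closed range. Also $|G_{\bar z}|\leq\frac23|G_z|$ and $G_z\neq0$, so the Jacobian is positive and the range is open. Thus $G$ is a diffeomorphism of $\mathbb C$ onto itself, and (15) applies. Integrating (19) along rays, we find
$$
\tfrac13I(v)\leq|G(dv)|\leq C_*|G(de)|\leq C_*\bigl(\varepsilon d+\tfrac53I(e)\bigr).
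$$
Letting $\varepsilon\to0$ gives $I(v)\leq5C_*I(e)$ for all unit $v$.

Finally, $\Phi$ is odd and $\Phi'(0)=2(\varphi'(0),\sum v_k)=0$. Moreover, $\Phi'''(r)=\sum_k(m_k(rv_k)+m_k(-rv_k))$ and $0\leq m_k\leq3m$. By Taylor's formula,
$$
\Phi(d)\leq\frac{3d^2}{2}\sum_k\bigl(I(v_k)+I(-v_k)\bigr)\leq45\,C_*d^2I(e).
$$
It remains to use (18). {\bf Lemma proved.}

\medskip

{\bf Proof of Theorem 2.1.} Take $f(z)=J(x^*+z)-J(x^*)$. Then $0\leq f(z)\leq|z|^2/2+|z|^3/6$, and so
$$
\Phi(r)\geq r^3-3\Bigl(\frac{r^2}2+\frac{r^3}6\Bigr)\geq\frac{r^3}8,\quad r\geq4.
$$
For $d\leq4$, Lemma 2.1 gives $\Phi(d)\geq(d/4)^4\Phi(4)\geq d^4/32$. Thus $\Phi(d)\geq d^3\min\{d,1\}/32$ for all $d>0$. By Lemma 2.2, inequality (12) holds with the constant $(4320\,C_*)^{-1}$.

Now replace $d$ by $\tau$ in (12), integrate over $[0,d]$, and use $\min\{\tau,1\}\geq(\tau/d)\min\{d,1\}$. This gives (13) with two thirds of that constant, which we take as $c_1$. {\bf Theorem proved.}

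\section{An error estimate for the iteratively regularized gradient method}

In this section only condition (4) is imposed on the data.

\medskip

{\bf Theorem 3.1.} There is an absolute constant $c_2\in(0,1/10]$ with the following property. Let $L=\Lambda=1$, $0<t\leq1+c_2$, $(J,x^*)\in\mathcal M(t)$, and let (4) hold with $\delta\geq0$. In (7), let $\|x_1-\xi\|\leq1/8$ and $0<\mu_n\leq1/4$, and let $\{\alpha_n\}$ be positive and nonincreasing with $\alpha_1=1/2$. Suppose that
$$
\eta_n:=(t-1)_++\frac{\delta}{\alpha_n^2}+\frac{\alpha_n-\alpha_{n+1}}{\mu_n\alpha_n^2}\leq c_2\bigl(\alpha_n+(1-t)_+\bigr),\quad n<N. \eqno{(20)}
$$
Then $\|x_n-x^*\|\leq3\alpha_n$ for all $n\leq N$.

{\bf Proof.} Move the origin to $x^*$ and put $A=J''(x^*)$ and $\beta_n=2\alpha_n$. Then $0\leq A\leq E$ and $\xi=-Aw$. Define
$$
z_n=x_n+\beta_n(A+\beta_nE)^{-1}Aw,\qquad V_n=\beta_n^{-3}\bigl((A+\beta_nE)z_n,z_n\bigr).
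$$
The variable $z_n$ refines the shifted error $x_n-x^*+2\alpha_nw$ of [1, Section 5]. We prove by induction that $V_n\leq1$. For $n=1$ we have $z_1=x_1-\xi-(A+E)^{-1}A^2w$, whence $\sqrt{V_1}\leq\sqrt2/8+t/\sqrt2<1$.

\medskip

{\bf Stage 1.} Let $V=V_n\leq1$. Write $\beta=\beta_n$ and
$$
B=A/\beta,\quad X=x_n/\beta,\quad Z=z_n/\beta,\quad p=(E+B)Z=X+B(X+w).
$$
We claim that
$$
V\leq\|p\|^2,\qquad \|X\|^2\leq V+t^2,\qquad (X,X-p)\leq t\|X-p\|. \eqno{(21)}
$$
The first inequality holds because $V=((E+B)Z,Z)$ and $B\geq0$. For the second, write
$$
X=S_1(E+B)^{1/2}Z-S_2w,\quad S_1=(E+B)^{-1/2},\quad S_2=(E+B)^{-1}B,
$$
and use $S_1^2+S_2^2\leq E$ with the Cauchy--Schwarz inequality. The third follows from $(p-X,X+w)\geq0$.

The second inequality in (21) gives $\|x_n\|\leq2\alpha_n\sqrt{1+t^2}\leq3\alpha_n$. So only the induction step remains.

\medskip

{\bf Stage 2.} Let $n<N$, $\eta=\eta_n$, $h=\mu_n\beta$, and $g=(J'(x_n)-Ax_n)/\beta^2$. By (7),
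$$
z_{n+1}/\beta=Z-h(p+\tilde g),
$$
where
$$
\tilde g=g+\frac{J_\delta'(x_n)-J'(x_n)}{\beta^2}+\frac{\beta_n(A+\beta_nE)^{-1}-\beta_{n+1}(A+\beta_{n+1}E)^{-1}}{\mu_n\beta^2}Aw.
$$
We have $1+\|x_n-\xi\|<4$. For $a\geq0$, the derivative of $\beta a/(a+\beta)$ with respect to $\beta$ lies in $[0,1]$. These two facts give $\|\tilde g-g\|\leq\eta$.

Since $h\|E+B\|\leq1/2$ and $\beta_{n+1}\leq\beta$,
$$
\Bigl(\frac{\alpha_{n+1}}{\alpha_n}\Bigr)^3V_{n+1}\leq V-2h(p,p+\tilde g)+\frac h2\|p+\tilde g\|^2=(1-h)V+h\Theta,
$$
where
$$
\Theta=\|\tilde g\|^2-\bigl(\|p\|^2-V\bigr)-\tfrac12\|p+\tilde g\|^2. \eqno{(22)}
$$
Also $(\alpha_{n+1}/\alpha_n)^3\geq(1-h\eta/2)^3\geq1-2h\eta$. Therefore $V_{n+1}\leq1$ provided that $\Theta\leq1-2\eta$.

\medskip

{\bf Stage 3.} Suppose that $\Theta>1-2\eta$. Note that $\eta\leq3c_2/2$ is small. By (22), (2), and (21),
$$
1-3\eta\leq\|g\|\leq\tfrac12\|X\|^2\leq\tfrac12(V+t^2),
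$$
while $V\leq1$ and $t\leq1+\eta$. So each of $\|g\|$, $\|X\|^2/2$, $V$, and $t$ equals $1+O(\eta)$. The two nonnegative terms subtracted in (22) are then $O(\eta)$, that is,
$$
\|p\|^2=1+O(\eta),\qquad\|p+g\|=O(\sqrt\eta).
$$
With $\ell=\|X-p\|$, the last inequality in (21) reads $\|X\|^2-\|p\|^2+\ell^2\leq2t\ell$. It implies $(\ell-1)^2=O(\eta)$. Hence $(X,p)=1+O(\sqrt\eta)$ and $(X,g)=-1+O(\sqrt\eta)$.

For $e=X/\|X\|$ and $u=g/\|g\|$ we thus have $(e,u)^2=1/2+O(\sqrt\eta)\leq3/4$ if $c_2$ is small. Apply (13) with $d=\|x_n\|\geq\alpha_n$:
$$
\|g\|\leq\tfrac12\|X\|^2(1-c_1\alpha_n/4).
$$
This forces $\alpha_n=O(\eta)$. Since also $t=1+O(\eta)$, we obtain $\alpha_n+(1-t)_+\leq C\eta$. For $c_2<1/C$ this contradicts (20). {\bf Theorem proved.}

\medskip

{\bf Corollary 3.1.} Let $L=\Lambda=1$, $0<t\leq2$, $(J,x^*)\in\mathcal M(t)$, and let (4) hold. Use (7) with
$$
x_1=\xi,\quad\alpha_n=\frac12\Bigl(\frac{k+1}{n+k}\Bigr)^{1/3},\quad\mu_n=\frac{\alpha_n}2,\quad k\geq\frac{16}{c_2}. \eqno{(23)}
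$$
If $\delta=0$ and $t\leq1$, then $\|x_n-x^*\|\leq3\alpha_n$ for all $n$. If $\delta>0$, put $K=3/c_2$ and $N=\min\{n\,|\,\alpha_n\leq KR_1(t,\delta)\}$. Then
$$
\|x_N-x^*\|\leq3KR_1(t,\delta).
$$

{\bf Proof.} If $t>1+c_2$, then $KR_1>3$, so $N=1$ and the error is at most $t\leq2$. Let $t\leq1+c_2$. We have
$$
\alpha_n-\alpha_{n+1}\leq\frac{\alpha_n}{3(n+k)}=\frac{8\alpha_n^4}{3(k+1)},
$$
so the third term of $\eta_n$ is at most $c_2\alpha_n/3$. This settles the case $\delta=0$, $t\leq1$. If $\delta>0$ and $n<N$, then $\alpha_n>KR_1$. Hence $(t-1)_+\leq\alpha_n/K$ and $\delta\leq\alpha_n^2(\alpha_n+(1-t)_+)/K$, and (20) holds again. {\bf Corollary proved.}

\medskip

The parameters (23) have the form (8) and do not depend on $t$ or $\delta$. No initial approximation other than $\xi$ is needed.

\section{An error estimate for data with an accurate second derivative}

Under condition (5) the source condition can be tested on the data. Call a point $\hat x$ {\it admissible} if, for some $\hat w$ with $\|\hat w\|\leq t$,
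\begin{equation*}
\begin{gathered}
\|\hat x-\xi\|\leq2,\qquad\|J_\delta'(\hat x)\|\leq3\delta,\qquad J_\delta''(\hat x)\geq-3\delta E,\\
\|\hat x-\xi-J_\delta''(\hat x)\hat w\|\leq6\delta.
\end{gathered}\tag{24}
\end{equation*}

\medskip

{\bf Theorem 4.1.} Let $L=\Lambda=1$, $1/2\leq t\leq2$, $(J,x^*)\in\mathcal M(t)$, and let (4) and (5) hold with $\delta>0$. Then admissible points exist, and each of them satisfies $\|\hat x-x^*\|\leq CR_2(t,\delta)$.

{\bf Proof.} Since $\|x^*-\xi\|\leq2$, the point $x^*$ is admissible. For any admissible $\hat x$, conditions (4), (5), and (24) give
$$
\|J'(\hat x)\|\leq6\delta,\quad J''(\hat x)\geq-6\delta E,\quad\|\hat x-\xi-J''(\hat x)\hat w\|\leq12\delta. \eqno{(25)}
$$
Write $\hat x-x^*=de$ with $\|e\|=1$. We may assume $0<d\leq4$. Put $\eta=\delta/d^2$, and let $\eta_0\leq10^{-3}$ be a small absolute constant. If $\eta\geq\eta_0$, then $d\leq C\min\{\sqrt\delta,1\}\leq CR_2$. So let $\eta<\eta_0$.

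The function $g(\tau)=d^{-1}J''(x^*+\tau de)e$ is $1$-Lipschitz on $[0,1]$, and
$$
\Bigl\|\int_0^1g(\tau)\,d\tau\Bigr\|=\frac{\|J'(\hat x)\|}{d^2}\leq6\eta.
$$
By (3) and (25), the vector $de$ differs from $J''(\hat x)\hat w-J''(x^*)w$ by at most $12\delta$. Taking the inner product with $e/d$, we get
$$
1\leq t\bigl(\|g(0)\|+\|g(1)\|\bigr)+12\eta d. \eqno{(26)}
$$

Put $D=g(1)-g(0)$ and $S=g(1)+g(0)$. Integration by parts gives
$$
S=2\int_0^1g(\tau)\,d\tau+S_0,\qquad S_0=\int_0^1(2\tau-1)g'(\tau)\,d\tau.
$$
The functions $1$ and $\sqrt3(2\tau-1)$ are orthonormal in $L_2(0,1)$. Bessel's inequality for $g'$ yields $\|D\|^2+3\|S_0\|^2\leq1$. Therefore
$$
\|S\|^2\leq\tfrac23(1-\|D\|^2)+288\eta^2, \eqno{(27)}
$$
$$
\bigl(\|g(0)\|+\|g(1)\|\bigr)^2\leq\|D\|^2+\|S\|^2\leq1-\tfrac13(1-\|D\|^2)+288\eta^2. \eqno{(28)}
$$

We claim that $1-\|D\|^2\geq cd$. This is clear if $\|D\|^2\leq0.9$. Otherwise $\|S\|\leq0.3$ by (27). Since $(g(0),e)\geq0$ and $(g(1),e)\geq-6\eta d\geq-24\eta$, we have
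$$
|(D,e)|\leq(S,e)+48\eta\leq0.35.
$$
Thus (12) applies to $u=D/\|D\|$ with $\vartheta\geq1/2$. It gives $\|D\|\leq1-c_1d/8$, which proves the claim.

From (26) and (28) we now obtain $1/t\leq1-cd+144\eta^2+24\eta d$. For $\eta_0\leq c/48$ the last term is absorbed, and
$$
\frac1t-1+\frac c2d\leq\frac{144\,\delta^2}{d^4}.
$$
If $t\leq1$, it follows that $d^5\leq C\delta^2$ and $(1-t)d^4\leq C\delta^2$. If $t>1$, then $d\leq C(t-1)$ or $d^5\leq C\delta^2$. In all cases $d\leq CR_2$. {\bf Theorem proved.}

\section{Construction of an extremal functional}

In this section $x=(s,y)\in\mathbb R^2$, so that $P=s^3/6-sy^2/2$, $v_0=(1,0)$, and $v_{1,2}=(-1/2,\pm\sqrt3/2)$. We need a nonnegative function whose third derivative equals $P'''$ at the minimizer and nowhere has a larger norm. By Theorem 2.1, the deviation from $P'''$ cannot be of smaller order than $\|x\|$. We show that this order is achievable.

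\medskip

{\bf Theorem 5.1.} There exist $\Lambda_0\geq1$ and a function $F\in C^2(\mathbb R^2)$, even in $y$, with the following properties. Condition (2) holds with $L=1$, $\|F''\|\leq2\Lambda_0$ everywhere, $F''(0)=\operatorname{diag}(\Lambda_0,0)$, and
$$
F(s,y)\geq s^2+c\min\{y^4,1\},\qquad F(0,y)\leq Cy^4. \eqno{(29)}
$$
Moreover, for $\|x\|\leq1$,
$$
F_s=\Lambda_0s+O(\|x\|^2),\quad F_{sy}=-y+O(\|x\|^2),\quad F_{yy}=-s+O(\|x\|^2). \eqno{(30)}
$$

{\bf Proof. Stage 1.} We define two corrections to $P$. The reflections in the three lines $\mathbb Rv_k$ generate a group of order six. This group preserves $P$, contains the map $y\mapsto-y$, and has the fundamental domain $\Sigma=\{|s|\leq y/\sqrt3\}$. Suppose that $\psi$ is smooth on $\Sigma\setminus\{0\}$ and has zero normal derivative on the boundary rays:
$$
s\psi_y=y\psi_s\quad\text{for }s^2=y^2/3. \eqno{(31)}
$$
Then its extension by reflections is $C^2$ and piecewise smooth outside the origin. So it is enough to define and estimate our functions on $\Sigma$.

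For a smooth function $\varrho(y)$, $y>0$, put
$$
\psi=a(y)s^3+b(y)s,\quad a=\frac{\varrho-y\varrho'}6,\quad b=-\frac{y^2(9\varrho-y\varrho')}{18};\qquad q=y^4+3s^2y^2.
$$
Both functions satisfy (31). Its two sides equal $-y^3\varrho/3-y^4\varrho'/9$ for $\psi$, and $6sy^3$ for $q$. If $\varrho\equiv1$, then $\psi=P$. We choose
$$
\varrho(y)=y(1+y^\gamma)^{-1/\gamma},\qquad\varkappa(y)=y\varrho'/\varrho=1-\varrho^\gamma\in(0,1),
$$
with a small $\gamma\in(0,1/2]$. Until $\gamma$ is fixed, the constants below do not depend on it.

Since $y\varkappa'=-\gamma\varkappa(1-\varkappa)$, we have
$$
(y\,d/dy)^j\varrho=\varrho\bigl(\varkappa^j+O(\gamma\varkappa)\bigr),\quad1\leq j\leq4.
$$
Every third derivative of $\psi$ is a linear combination of $\varrho$ and these four functions, with coefficients that are fixed polynomials in $s/y$. Hence
$$
\|\psi'''-\varrho P'''\|\leq C\varkappa\varrho. \eqno{(32)}
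$$
For the same reason, up to an error $O(\gamma\varrho)$ we may compute $\psi'''$ as if $\varrho$ were a multiple of $y^\varkappa$ with constant $\varkappa$.

For $k=1,2$ and $\tau=\pm\sqrt3s/y\in[-1,1]$, direct differentiation gives
$$
8\psi'''[v_k^3]=-9b''+3\tau yb'''-6a+18\tau ya'-9\tau^2y^2a''+\tau^3y^3a'''.
$$
With $\Gamma=(3-\varkappa/3)(2+\varkappa)(1+\varkappa)\geq6$, this becomes
\begin{equation*}
\begin{split}
\frac{48}{\varrho}\psi'''[v_k^3]={}&(9-3\varkappa\tau)\Gamma-6(1-\varkappa)+18\varkappa(1-\varkappa)\tau+9\varkappa(1-\varkappa)^2\tau^2\\
&+\varkappa(1-\varkappa)^2(2-\varkappa)\tau^3+O(\gamma)\ \geq\ 36-6-\tfrac92-\tfrac12-C\gamma.
\end{split}
\end{equation*}
In the direction $v_0$ there is an exact formula. Thus, for small $\gamma$,
$$
\psi'''[v_0^3]=6a=\varrho^{1+\gamma}\geq\varrho^{3/2},\qquad\psi'''[v_k^3]\geq\varrho/2,\quad k=1,2. \eqno{(33)}
$$

{\bf Stage 2.} We estimate the norm of the corrected third derivative. By Banach's theorem [10], a symmetric trilinear form $T$ on a Euclidean space has norm $\max_{\|v\|=1}T[v^3]$. In particular, $\|P'''\|=1$. If a unit vector $v$ makes an angle $\theta\leq\pi/3$ with the nearest $v_k$, then $P'''[v^3]=\cos3\theta\leq1-\theta^2$ and $T[v^3]\geq T[v_k^3]-3\|T\|\theta$. Consequently,
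$$
\|P'''-T\|\leq1-\min\limits_kT[v_k^3]+\tfrac94\|T\|^2. \eqno{(34)}
$$
By (32)--(34), there is $\varrho_0\in(0,1/4]$, independent of $\gamma$, such that
$$
\|P'''-\psi'''\|\leq1-\varrho^{3/2}+C\varrho^2<1\quad\text{where }\varrho\leq\varrho_0.
$$
Where $\varrho\geq\varrho_0$ we have $\varkappa\leq\gamma\ln(1/\varrho_0)$. There (32) gives
$$
\|P'''-\psi'''\|\leq1-\varrho+C\varkappa\varrho<1
$$
if $\gamma$ is small. Fix such a $\gamma$. Then $\|P'''-\psi'''\|<1$ throughout $\Sigma\setminus\{0\}$, and this norm tends to zero at infinity.

Let $\chi$ be a smooth radial function with $0\leq\chi\leq1$, equal to $1$ for $\|x\|\leq1$ and to $0$ for $\|x\|\geq2$. Put $\tilde q=\chi q+1-\chi$. We claim that, for small $\varepsilon_0>0$,
$$
\|(P-\psi+\varepsilon_0\tilde q)'''\|<1\quad\text{on }\Sigma\setminus\{0\}.
$$
Near the origin, $\varrho\sim y$, $\|q'''\|\leq Cy$, and, crucially, $q'''[v_0^3]=0$. So on a fixed neighbourhood of the origin and for all small $\varepsilon_0$, the form $T=\psi'''-\varepsilon_0q'''$ satisfies $\min_kT[v_k^3]\geq\varrho^{3/2}$ and $\|T\|\leq C\varrho$. If the neighbourhood is small enough, the claim holds there by (34). On the rest of $\Sigma\cap\{\|x\|\leq2\}$ it holds for small $\varepsilon_0$ by compactness. For $\|x\|\geq2$ the function $\tilde q$ is constant. This proves the claim, and we fix $\varepsilon_0$.

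\medskip

{\bf Stage 3.} We cut off at infinity and add a quadratic term. Integration along rays shows that $(P-\psi)^{(j)}=o(\|x\|^{3-j})$ at infinity for $0\leq j\leq3$. Hence, for a large fixed $M\geq2$, the function
$$
W=\chi(x/M)(P-\psi)+\varepsilon_0\tilde q
$$
satisfies $\|W'''\|\leq1$ on $\Sigma\setminus\{0\}$. Extend $W$ by reflections. In the unit disc, the derivatives of $W-P$ of order $j\leq2$ are $O(\|x\|^{4-j})$. Thus $W\in C^2(\mathbb R^2)$, and $W''$ is $1$-Lipschitz.

Since $W$ is constant outside a disc, $W'$ and $W''$ are bounded. Put $r=\min\{y^2,1\}$. Both $P$ and $\psi$ vanish for $s=0$, so $\varepsilon_0r^2\leq W(0,y)\leq\varepsilon_0y^4$. Also $|W_s(0,y)|\leq Cr$. Therefore
$$
W(s,y)\geq\varepsilon_0r^2-Cr|s|-Cs^2\geq\tfrac12\varepsilon_0r^2-C's^2.
$$
For large $\Lambda_0$, the function $F=\Lambda_0s^2/2+W$ has all the stated properties. {\bf Theorem proved.}

\medskip

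{\bf Remark 5.1.} For $F$, with $e=(0,1)$ and $u=(-1,0)$, the left-hand side of (12) equals $d+O(d^2)$. After rescaling to $\Lambda=1$, this shows that the gain in (12) has the correct order as $d\to0$.

\section{Lower bounds for arbitrary methods}

In the proofs of this section $L=1$ and $\Lambda=3\Lambda_0$. We use the classical argument with two problems that share the same data (see, e.g., [11]). Put $e_2=(0,1)$ and $f_{\rm odd}(s,y)=(f(s,y)-f(s,-y))/2$.

\medskip

{\bf Lemma 6.1.} Let $f\in C^2(\mathbb R^2)$ have an $L_1$-Lipschitz second derivative, $L_1\geq1$. Let $\bar x=(\bar s,\bar y)$ be a global minimizer of $f$ with $\bar y>0$, $\|f''(\bar x)\|\leq\Lambda$, and
$$
L_1\bar y<t\,\|f''(\bar x)e_2\|. \eqno{(35)}
$$
If $\|f_{\rm odd}'\|\leq\delta$ everywhere, then $\mathcal E_1(t,\delta)\geq\bar y$. If also $\|f_{\rm odd}''\|\leq\delta$ everywhere, then $\mathcal E_2(t,\delta)\geq\bar y$.

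{\bf Proof.} Put $J_\pm(s,y)=f(s,\pm y)/L_1$, $A=J_+''(\bar x)$, and $w=\bar yAe_2/\|Ae_2\|^2$. Then $\|w\|<t$ and $(Aw,e_2)=\bar y$. So the point $\xi=\bar x-Aw$ lies on the axis $y=0$. By symmetry, both pairs $(J_\pm,(\bar s,\pm\bar y))$ belong to $\mathcal M(t)$ with this $\xi$.

The functional $J_\delta=(J_++J_-)/2$ differs from $J_\pm$ by $\mp f_{\rm odd}/L_1$, so it serves as data for both problems. The two solutions are $2\bar y$ apart, and any method errs by at least $\bar y$ on one of them.

For a general space $H=\mathbb R^2\oplus H'$, add $\|x'\|^2/2$, $x'\in H'$, to all three functionals. A translation moves $\xi$ to the prescribed point. {\bf Lemma proved.}

\medskip

{\bf Theorem 6.1.} Let $\dim H\geq2$ and $L,\Lambda>0$. There are $c,C>0$, depending only on $L$ and $\Lambda$, such that for $1/2\leq t\leq2$, $0<\delta\leq1$, and $i=1,2$,
$$
cR_i(t,\delta)\leq\mathcal E_i(t,\delta)\leq CR_i(t,\delta).
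$$

{\bf Proof.} The upper bounds follow from Corollary 3.1 and Theorem 4.1 by rescaling. For the lower bounds it suffices to show, in the present normalization, that $\mathcal E_i\geq c\min\{R_i,1\}$ for all $\delta>0$.

We apply Lemma 6.1 to three perturbations $f$ of $F$. Each involves a large constant $K$, which is fixed first, and a sufficiently small parameter $d>0$. In each case we shall find a minimizer with
$$
|\bar s|\leq Cd^2,\qquad d/2\leq\bar y\leq3d/2. \eqno{(36)}
$$
By (30), at such a point
$$
F_{sy}(\bar x)=-\bar y\,(1+O(d)),\qquad F_{yy}(\bar x)=O(d^2). \eqno{(37)}
$$
In each case $\|f''-F''\|\leq1$ for small $d$, so that $\|f''(\bar x)\|\leq\Lambda$.

\medskip

{\bf Stage 1: the bound for $\mathcal E_2$ when $t\leq1$.} Put $\sigma=1-t+d$ and
$$
f=F+\frac\varepsilon2(y-d)^2,\qquad\varepsilon=Kd\sqrt\sigma.
$$
By (29), a minimizer exists and satisfies
$$
\bar s^2+\frac\varepsilon2(\bar y-d)^2\leq f(0,d)\leq Cd^4.
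$$
Since $\varepsilon\geq d^{3/2}$, this gives (36) for small $d$, with constants independent of $K\geq1$. Here $L_1=1$. By (37), $f_{yy}(\bar x)\geq\varepsilon/2$ and
$$
\|f''(\bar x)e_2\|^2\geq\bar y^2\bigl(1-Cd+K^2\sigma/9\bigr).
$$
As $t^{-2}\leq1+6(1-t)$ on $[1/2,1]$, condition (35) holds for large $K$.

The odd part $f_{\rm odd}=-\varepsilon d\,y$ is linear. Thus $\mathcal E_2\geq d/2$ whenever $Kd^2\sqrt{1-t+d}\leq\delta$. This is true for $d=c\min\{R_2,1\}$.

\medskip

{\bf Stage 2: the bound for $\mathcal E_1$ when $t\leq1$.} With the same $\sigma$ and the cutoff $\chi$ of Section 5, put
$$
f=F+\frac\varepsilon2(y-d)^2-\varepsilon s(y-d)\chi\Bigl(\frac{x}{M_1d}\Bigr),\qquad\varepsilon=Kd\sigma.
$$
For $M_1\geq2$, the third derivative of the last term has norm at most $C\varepsilon/(M_1d)$. Fix an absolute constant $M_1$ so large that we can take $L_1=1+K\sigma/8$.

For small $d$ we have $\varepsilon\leq1/2$, and (29) gives
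$$
f\geq\frac{s^2}2+\frac\varepsilon4(y-d)^2,\qquad f(0,d)\leq Cd^4.
$$
Since $\varepsilon\geq Kd^2$, a minimizer exists and, for large $K$, satisfies (36) with constants independent of $K$. The cutoff equals $1$ near $\bar x$. Hence, for large $K$,
$$
|f_{sy}(\bar x)|\geq\bar y(1-Cd)+\varepsilon\geq\bar y(1+K\sigma/2).
$$
For $K>8$ we have $t(1+K\sigma/2)\geq1-\sigma+K\sigma/4>L_1$, so (35) holds.

Finally, $\|f_{\rm odd}'\|\leq C\varepsilon d$. Thus $\mathcal E_1\geq d/2$ whenever $CKd^2(1-t+d)\leq\delta$. This is true for $d=c\min\{R_1,1\}$.

\medskip

{\bf Stage 3: the case $t>1$.} Since $\mathcal E_i(t,\delta)\geq\mathcal E_i(1,\delta)$, it remains to prove that $\mathcal E_i\geq c(t-1)$. Take a smooth even function $\zeta$ supported in $1/2\leq|y|\leq3/2$, with $0\leq\zeta\leq\zeta(1)=1$. Put
$$
f=F-Kd^4\zeta(y/d),
$$
where $K$ exceeds the constant $C$ in (29). Then $f(0,d)<0$. Every point with $f<0$ satisfies $s^2\leq Kd^4$ and $d/2\leq|y|\leq3d/2$. Since $f$ is even in $y$, it has a minimizer with (36).

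Here $f_{\rm odd}=0$, $L_1=1+Cd$, and $|f_{sy}(\bar x)|\geq\bar y(1-Cd)$. Condition (35) holds for $d=c(t-1)$, and Lemma 6.1 gives $\mathcal E_i\geq d/2$. {\bf Theorem proved.}

\medskip

{\bf Remark 6.1.} The lower bounds remain valid if $x^*$ is required to be the only global minimizer. Carry out the constructions with $\delta/2$ in place of $\delta$, and add to $f$ a small positive multiple of $\|x-\bar x\|^4/(1+\|x-\bar x\|^4)$. This makes $\bar x$ the unique minimizer and leaves $f''(\bar x)$ unchanged. It changes $L_1$, $f_{\rm odd}'$, and $f_{\rm odd}''$ arbitrarily little, and inequality (35) is strict.

\section{Comparison of the methods at the critical value}

By Corollary 3.1 and Theorem 6.1, method (7) is optimal in order for data (4), uniformly in $t\in[1/2,2]$. The functional $F$ also reveals two limitations of methods (6) and (7).

\medskip

{\bf Theorem 7.1.} Let $H=\mathbb R^2$, $J=F$, and $\xi=(\Lambda_0,0)$. The unique minimizer $x^*=0$ satisfies (3) with $w=(-1,0)$, so that $L\|w\|=1$.

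(a) For $0<\delta\leq1$, the functional $J_\delta=F-\delta y$ satisfies (4) and (5). For every $\alpha>0$, every stationary point $x$ of $T_\alpha^\delta$ satisfies $\|x-x^*\|\geq c\delta^{1/3}$.

(b) Let $\delta=0$. In (7), let $\alpha_n,\mu_n>0$, $\alpha_n\to0$, $\mu_n(\Lambda_0+\alpha_n)\leq1/4$, and $\sum\mu_n\alpha_n^2<\infty$. If $x_1$ does not lie on the axis $y=0$, then the sequence $\|x_n-x^*\|/\alpha_n$ is unbounded.

{\bf Proof.} Since $F_y(s,0)=0$, Theorem 5.1 implies $|F_y|\leq2\Lambda_0|y|$ and
$$
F_y=y\bigl(-s+O(\|x\|^2)\bigr),\quad\|x\|\leq1. \eqno{(38)}
$$

(a) We may assume that $\|x\|\leq1/2$. The equation $F_s+2\alpha(s-\Lambda_0)=0$ and (30) give $2\alpha=s+O(\|x\|^2)$. The second stationarity equation and (38) then give
$$
\delta=F_y+2\alpha y=O(\|x\|^3).
$$

(b) Write $x_n=(s_n,y_n)$. Then $y_{n+1}=(1-\theta_n)y_n$, where $\theta_n=\mu_n(2\alpha_n+F_y(x_n)/y_n)$ and $|\theta_n|\leq1/2$. In particular, all $y_n\neq0$. Suppose that $\|x_n\|/\alpha_n$ is bounded. By (30) and (38), with constants depending on this bound, for large $n$ we have
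$$
\theta_n=\mu_n(2\alpha_n-s_n)+O(\mu_n\alpha_n^2),
$$
$$
s_{n+1}-s_n=\Lambda_0\mu_n(2\alpha_n-s_n)+O(\mu_n\alpha_n^2).
$$
Hence $\theta_n=(s_{n+1}-s_n)/\Lambda_0+O(\mu_n\alpha_n^2)$, and the series $\sum\theta_n$ converges. Also $\theta_n^2=O(\mu_n\alpha_n^2)$. So the product $\prod(1-\theta_n)$ has a nonzero limit, which contradicts $y_n\to0$. {\bf Theorem proved.}

\medskip

By part (a), at $t=1$ the Tikhonov method has worst-case error at least $c\delta^{1/3}$ even under (5), and even if $\alpha$ is chosen with knowledge of $x^*$. The rule (24) achieves $O(\delta^{2/5})$ on the same data. Part (b) applies to the parameters (8) with $\nu>1/3$ and large $k$. Hence the ranges $\nu<2/5$ and $\nu<1/2$ in [1] do not carry over to $L\|w\|=1$, and the exponent $1/3$ in (23) is the largest for which the estimate $O(\alpha_n)$ can hold for an open set of initial points.

Two questions are left open. The rule (24) is a feasibility problem, and we have not constructed an iterative method with error $O(R_2)$. Also, Theorem 2.1 uses the values of $J$ at distances of order $\Lambda/L$ from $x^*$. Our upper bounds are therefore not asserted under the purely local smoothness assumption of [1, Section 7], although the lower bounds apply there as well.

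\begin{center}
\textbf{References}
\end{center}

1. {\it Kokurin M.M.} Error Estimates for the Iteratively Regularized Gradient Method for Ill-Posed Optimization Problems in a Hilbert Space. arXiv:2608.03603. 2026.

2. {\it Kokurin M.Yu.} Convergence Rate Estimates for Tikhonov's Scheme as Applied to Ill-Posed Nonconvex Optimization Problems. {\it Computational Mathematics and Mathematical Physics.} 2017. V.57. No.7. P.1101--1110.

3. {\it Kokurin M.M.} Improved Accuracy Estimation of the Tikhonov Method for Ill-Posed Optimization Problems in Hilbert Space. {\it Computational Mathematics and Mathematical Physics.} 2023. V.63. No.4. P.519--527.

4. {\it Engl H.W., Kunisch K., Neubauer A.} Convergence Rates for Tikhonov Regularisation of Non-Linear Ill-Posed Problems. {\it Inverse Problems.} 1989. V.5. No.4. P.523--540.

5. {\it Bakushinskii A.B.} An Iteratively Regularized Gradient Method for Solving Nonlinear Irregular Equations. {\it Computational Mathematics and Mathematical Physics.} 2004. V.44. No.5. P.759--765.

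6. {\it Lehto O., Virtanen K.I.} Quasiconformal Mappings in the Plane. 2nd ed. Berlin: Springer, 1973.

7. {\it Astala K., Iwaniec T., Martin G.} Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane. Princeton: Princeton University Press, 2009.

8. {\it Iwaniec T., Kovalev L.V., Onninen J.} Dynamics of Quasiconformal Fields. arXiv:0811.4217. 2008.

9. {\it Kovalev L.V., Onninen J.} Variation of Quasiconformal Mappings on Lines. arXiv:0901.1400. 2009.

10. {\it Banach S.} \"Uber homogene Polynome in $(L^2)$. {\it Studia Mathematica.} 1938. V.7. P.36--44.

11. {\it Ivanov V.K., Vasin V.V., Tanana V.P.} Theory of Linear Ill-Posed Problems and Its Applications. Utrecht: VSP, 2002.

\end{document}
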